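\documentclass[12pt,a4paper]{article}

\title{A Short Proof of the Convex Hedging Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\usepackage{amsmath, amssymb}
\usepackage{amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ps}{\mathcal{P}_\sigma}
\newcommand{\Vo}{\widetilde{V}_0}
\newcommand{\wt}{\widetilde}

\begin{document}
\maketitle

\begin{abstract}
An investor who cannot afford to superhedge a claim $H$ may minimize a
convex risk measure of the shortfall instead. By a theorem of
\citet{Rud07}, it is optimal to superhedge $\wt\varphi H$, where
$\wt\varphi$ is a randomized test whose $0$-$1$-structure is read off
from an optimal dual pair. We give a short proof of this theorem. Two
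nested Fenchel duality arguments are replaced by a finite subcover and
the minimization of a sum of squares.

The accompanying assertion that an optimal pair always exists is false,
already in a market with two states. We show that a dual solution does
exist once almost sure limits of the dual variables are admitted, and
that the same proof applies to it.
\end{abstract}

\section{Introduction}

Hedging with less capital than the superhedging price leaves a shortfall.
\citet{FL99,FL00} reduced the minimization of its risk to a testing
problem of Neyman-Pearson type. \citet{Nak04} treated coherent risk
measures in this way, and \citet{Rud07} treated convex ones. Theorem~4.9
of the latter paper, its main result, describes the optimal test in terms
of a pair $(\wt Q,\wt\lambda)$ that solves a dual problem. Here $\wt Q$
is a worst-case model for the risk measure and $\wt\lambda$ is a finite
measure on the set of equivalent sigma-martingale measures.

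The original proof finds $\wt Q$ by Fenchel duality. It then looks for
$\wt\lambda$ by a second Fenchel duality, in a function space with a
Mackey topology. The closest later results also take two stages.
\citet{RK10} combine a minimax theorem with Fenchel duality, for weakly
compact sets of densities and without a penalty function. \citet{SJ19}
allow penalty functions whose level sets are closed under almost sure
convergence. They apply a minimax theorem and the theorem of Koml\'os at
each stage, and finish with the classical Neyman-Pearson lemma.

Our proof has one stage. We regard the bound on the risk and the bound on
the capital as a single system of affine inequalities for the test. If
the system had no solution, finitely many of the inequalities would
produce a dual pair whose value exceeds the dual supremum. This gives
the optimal test and strong duality at once, and the theorem is the case
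of equality in weak duality. No inner problem arises, and no minimax
theorem, Fenchel duality theorem or Neyman-Pearson lemma is quoted. We
use the weak* compactness of the set of tests, together with the two
facts on which the statement itself rests: the dual representation of
the risk measure and the superhedging theorem.

The tools are classical. The passage to finitely many inequalities is
that of the consistency theorem of \citet{Fan57}. Obtaining multipliers
from a sum of squared violations is the penalty method, as in
\citet{McS73}. The weak duality inequality and its case of equality are
standard in test theory; see \citet{KW67} and \citet[Section~3]{RK10}.
Our contribution is to apply them to the risk and the capital constraint
simultaneously.

One point has to be corrected. Theorem~4.9 of \citet{Rud07} starts from an
optimal pair $(\wt Q,\wt\lambda)$, and we prove all of its conclusions
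for every such pair. But the text preceding that theorem also asserts that
an optimal pair always exists, and this is false
(Example~\ref{ex:two}). We prove existence, under the original
assumptions, after closing the dual domain under almost sure convergence.
Only this step needs the theorem of Koml\'os. The idea of enlarging the
dual domain is due to \citet{CK01}, and \citet[Theorem~2.3]{LSY13} use
the closure in probability for problems without a penalty function.
That least favorable mixtures can fail to exist in general testing
problems is well known; see for instance \citet[Example~1.2]{LRR26}.

Section~\ref{sec:form} fixes the setting and Section~\ref{sec:dyn}
reduces the hedging problem to a static one. We prove strong duality in
Section~\ref{sec:dual}, settle the existence of dual solutions in
Section~\ref{sec:exist}, and obtain the main theorem in
Section~\ref{sec:saddle}.

\section{Formulation of the Hedging Problem}\label{sec:form}

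The setting is that of \citet{Rud07}. Discounted prices form a vector
valued semimartingale $S$ on a space
$(\Omega,\mathcal F,(\mathcal F_t)_{t\in[0,T]},P)$ with the usual
conditions. We assume that the set $\Ps$ of equivalent probability
measures under which $S$ is a sigma-martingale is not empty. We write
$Z_Q=dQ/dP$, and relations between random variables hold $P$-a.s. Since
tests will be built from densities, we take $\mathcal F=\mathcal F_T$.
If $\mathcal F$ is larger, restrict all measures and the risk measure to
$\mathcal F_T$; this preserves the hedging problem and all assumptions.

A strategy $(V_0,\xi)$ is admissible if its value process
$V_t=V_0+\int_0^t\xi_s\,dS_s$ is well defined and nonnegative. The
superhedging theorem \citep[Section~14.5]{DS06} states that, for a random
variable $X\geq0$ and a number $x\geq0$,
\begin{equation}\label{super}
 \sup_{P^*\in\Ps}E^{P^*}[X]\leq x
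 \quad\Longleftrightarrow\quad
 V_T\geq X\ \text{ for some admissible }(x,\xi).
\end{equation}
We fix a nonnegative claim $H\in L^1$ and a capital bound $\Vo$ with
\[
 0<\Vo<U_0:=\sup_{P^*\in\Ps}E^{P^*}[H]<\infty .
\]

Let $\rho:L^1\to\R\cup\{+\infty\}$ be a lower semicontinuous convex risk
measure. Thus $\rho$ is convex and decreasing, $\rho(0)=0$, and
$\rho(X+c)=\rho(X)-c$ for $c\in\R$. Let $\mathcal Q$ be the set of
probability measures $Q\ll P$ with $Z_Q\in L^\infty$. Every such $\rho$
has the representation \citep{FS02,RS06}
\begin{equation}\label{rep}
 \rho(X)=\sup_{Q\in\mathcal Q}\{E^Q[-X]-\alpha(Q)\},
 \qquad
 \alpha(Q):=\sup_{X:\,\rho(X)\leq0}E^Q[-X].
\end{equation}
The penalty function $\alpha$ is convex and nonnegative. The set
$\mathcal Q_0:=\{Q\in\mathcal Q:\alpha(Q)<\infty\}$ is not empty, because
$\rho(0)=0$.

The dynamic problem is to
\begin{equation}\label{dyn}
 \text{minimize }\ \rho\big(-(H-V_T)^+\big)\ \text{ over admissible }
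 (V_0,\xi)\text{ with }0<V_0\leq\Vo .
\end{equation}

\section{Reduction of the Dynamic Problem}\label{sec:dyn}

Let $R=\{\varphi\in L^\infty:0\leq\varphi\leq1\}$ be the set of
randomized tests, and put
\[
 R_0=\{\varphi\in R:\ E^{P^*}[\varphi H]\leq\Vo
 \text{ for all }P^*\in\Ps\}.
\]
The static problem is to attain
\begin{equation}\label{stat}
 p:=\inf_{\varphi\in R_0}\rho\big((\varphi-1)H\big).
\end{equation}
The link between the two problems is the argument of \citet{FL99,FL00};
see also \citet[Theorem~3.1]{Rud07}.

\begin{theorem}\label{thm:dyn}
Let $\wt\varphi$ solve (\ref{stat}). There is an admissible strategy
$(\Vo,\wt\xi)$ that superhedges $\wt\varphi H$. Every such strategy
solves (\ref{dyn}), with risk $p$.
\end{theorem}

\begin{proof}
For a strategy as in (\ref{dyn}), write $V_T\wedge H=\varphi H$ with
$\varphi\in R$. Then $\varphi\in R_0$ by (\ref{super}), and
$-(H-V_T)^+=(\varphi-1)H$. So the risk of the strategy is at least $p$.
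By (\ref{super}) again, some admissible $(\Vo,\wt\xi)$ has
$V_T\geq\wt\varphi H$. For any such strategy
$-(H-V_T)^+\geq(\wt\varphi-1)H$, so its risk is at most $p$.
\end{proof}

\section{The Static Problem}

\subsection{The Primal Problem and the Plan of the Proof}

We keep the standing assumption of \citet{Rud07}.

\begin{assumption}\label{ass}
For some $\varphi_0\in R_0$, the risk measure $\rho$ is finite and
continuous at $(\varphi_0-1)H$.
\end{assumption}

\noindent
Finiteness gives $p<\infty$. Continuity is used only in
Theorem~\ref{thm:exist}. Define
\[
 G(\varphi,Q):=E^Q[(1-\varphi)H]-\alpha(Q).
\]
By (\ref{rep}), the objective of the primal problem (\ref{stat}) is
\begin{equation}\label{obj}
 \rho\big((\varphi-1)H\big)=\sup_{Q\in\mathcal Q_0}G(\varphi,Q).
\end{equation}
The proof has three steps.
\begin{itemize}
\item[(i)] A pointwise inequality shows that the dual value $d$ is at most
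 $p$ (Lemma~\ref{lem:weak}).
\item[(ii)] Compactness gives a test in $R_0$ whose risk is at most $d$
 (Theorem~\ref{thm:strong}).
\item[(iii)] Equality must therefore hold in (i), which gives the
 structure of the test and the saddle point (Theorem~\ref{thm:main}).
\end{itemize}
Section~\ref{sec:exist} concerns existence only. It is not needed when an
optimal pair is given.

\subsection{The Dual Problem}\label{sec:dual}

Let $\Lambda_+$ be the set of finite measures on the power set of $\Ps$.
For $\lambda\in\Lambda_+$ put $|\lambda|=\lambda(\Ps)$. We define the
mixture $Z_\lambda=\int_{\Ps}Z_{P^*}\,d\lambda$ as the $P$-density of the
measure $A\mapsto\int_{\Ps}P^*(A)\,d\lambda$. It agrees with the
pointwise integral whenever the densities are chosen jointly measurable.
By monotone convergence,
\begin{equation}\label{mix}
 E[XZ_\lambda]=\int_{\Ps}E^{P^*}[X]\,d\lambda
 \qquad\text{for all }X\geq0 .
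\end{equation}
For $Q\in\mathcal Q$, a random variable $Y\geq0$ and a number $y\geq0$,
put
\[
 D(Q,Y,y):=E[HZ_Q\wedge HY]-\Vo\,y-\alpha(Q),
\]
and abbreviate $D(Q,\lambda):=D(Q,Z_\lambda,|\lambda|)$. The dual problem
of \citet[Section~4.4]{Rud07} is
\begin{equation}\label{dual}
 d:=\sup_{Q\in\mathcal Q,\ \lambda\in\Lambda_+}D(Q,\lambda).
\end{equation}
A maximizer is called an optimal pair. Since $D$ is finite for
$Q\in\mathcal Q_0$ and equals $-\infty$ otherwise, only
$Q\in\mathcal Q_0$ matter, and $d>-\infty$.

\begin{lemma}\label{lem:weak}
Let $Q\in\mathcal Q_0$, $y\geq0$ and $Y\geq0$ with $E[HY]<\infty$. For
every $\varphi\in R$,
\[
 D(Q,Y,y)\leq G(\varphi,Q)+E[\varphi HY]-\Vo\,y .
\]
Equality holds if and only if $\varphi=1$ on $\{HZ_Q>HY\}$ and
$\varphi=0$ on $\{HZ_Q<HY\}$.
\end{lemma}

\begin{proof}
Take expectations in $HZ_Q\wedge HY\leq(1-\varphi)HZ_Q+\varphi HY$. A
weighted mean of two distinct numbers equals their minimum exactly when
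all the weight is on the smaller one.
\end{proof}

\noindent
By (\ref{mix}), the pairs $(Y,y)=(Z_\lambda,|\lambda|)$ satisfy
\begin{equation}\label{budget}
 E[HY]\leq U_0\,y,\qquad
 E[\varphi HY]\leq\Vo\,y\quad\text{for all }\varphi\in R_0 .
\end{equation}
For any pair with (\ref{budget}), any $Q\in\mathcal Q_0$ and any
$\varphi\in R_0$, we obtain
\begin{equation}\label{chain}
\begin{split}
 D(Q,Y,y)&\leq G(\varphi,Q)+E[\varphi HY]-\Vo\,y\\
 &\leq G(\varphi,Q)\leq\rho\big((\varphi-1)H\big).
\end{split}
\end{equation}
In particular $d\leq p$, so $d$ is finite. The next theorem is the core
of the proof.

\begin{theorem}\label{thm:strong}
Problem (\ref{stat}) has a solution, and $p=d$.
\end{theorem}

\begin{proof}
The set $R$ is a closed ball of $L^\infty$, so it is convex and, by the
Banach-Alaoglu theorem, weak* compact. Consider on $R$ the affine
functions
\[
 \varphi\mapsto G(\varphi,Q)-d\quad(Q\in\mathcal Q_0),
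 \qquad
 \varphi\mapsto E^{P^*}[\varphi H]-\Vo\quad(P^*\in\Ps).
\]
They are weak* continuous, since $HZ_Q$ and $HZ_{P^*}$ are integrable. A
test at which all of them are nonpositive belongs to $R_0$ and, by
(\ref{obj}), has risk at most $d\leq p$. It suffices to find such a test.

Suppose there is none. By compactness, there are finitely many of these
functions, $f_1,\dots,f_n$, such that the open sets $\{f_i>0\}$ cover $R$.
Let $\psi$ minimize the continuous function $\sum_i(f_i^+)^2$ on $R$, and
put $a_i=f_i^+(\psi)$. The derivative of this function at $\psi$, along
the segment towards any $\varphi\in R$, is
$2\sum_ia_i(f_i(\varphi)-f_i(\psi))$ and is nonnegative. Hence
\begin{equation}\label{pos}
 \sum_ia_if_i(\varphi)\geq\sum_ia_if_i(\psi)=\sum_ia_i^2>0
 \qquad\text{for all }\varphi\in R .
\end{equation}
Let $I$ index the functions of the first kind, with measures $Q_i$, and
$J$ those of the second kind, with measures $P_j^*$. The latter functions
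are negative at $\varphi=0$, so (\ref{pos}) forces
$a:=\sum_{i\in I}a_i>0$. With $\delta$ denoting a point mass, put
\[
 Q=\frac1a\sum_{i\in I}a_iQ_i,\qquad
 \lambda=\frac1a\sum_{j\in J}a_j\delta_{P_j^*}.
\]
Divide (\ref{pos}) by $a$. Since $\alpha$ is convex, we get
$Q\in\mathcal Q_0$ and
\[
 G(\varphi,Q)+E[\varphi HZ_\lambda]-\Vo|\lambda|>d
 \qquad\text{for all }\varphi\in R .
\]
When $\varphi$ is the indicator of $\{Z_Q>Z_\lambda\}$, the left side
equals $D(Q,\lambda)$ by Lemma~\ref{lem:weak}. This contradicts the
definition of $d$.
\end{proof}

\subsection{The Existence of a Dual Solution}\label{sec:exist}

The supremum in (\ref{dual}) need not be attained.

\begin{example}\label{ex:two}
Let $\Omega=\{1,2\}$ with $P$ uniform, let $\mathcal F_t$ be trivial for
$t<T$, and let $S$ be constant. Then $\Ps$ consists of all probability
measures that charge both points. Take $H=(1,3)$, $\Vo=2<3=U_0$ and
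$\rho(X)=-E[X]$. Assumption~\ref{ass} holds, $\mathcal Q_0=\{P\}$ and
$\alpha(P)=0$. The mixtures $Z_\lambda=(z_1,z_2)$ range over
$\{(0,0)\}\cup(0,\infty)^2$, with $|\lambda|=(z_1+z_2)/2$. Thus
\[
 D(P,\lambda)=\Big(\tfrac12(z_1\wedge1)-z_1\Big)
 +\Big(\tfrac32(z_2\wedge1)-z_2\Big).
\]
On $[0,\infty)^2$ this continuous function has its only maximum at
$(0,1)$. That point is a limit of mixtures but is not a mixture. So there
is no optimal pair.
\end{example}

\begin{remark}
The existence argument in \citet[Theorem~4.8]{Rud07} takes the bounded
functions on $\Ps$ to be a barrelled space in the Mackey topology of the
pairing with countably additive measures. This fails when $\Ps$ is
infinite. Indeed, the unit ball of the supremum norm is a barrel. If it
were a neighborhood of zero, every norm continuous functional would be
countably additive. A Banach limit along a sequence of distinct points
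is not.
\end{remark}

\noindent
Let $\mathcal Y$ be the set of pairs $(Y,y)$, with $y<\infty$, such that
\[
 Z_{\lambda_n}\to Y\quad P\text{-a.s.}\qquad\text{and}\qquad
 |\lambda_n|\to y
\]
for some sequence $\lambda_n\in\Lambda_+$. By Fatou's lemma these pairs
satisfy (\ref{budget}), and hence (\ref{chain}).

We use the theorem of \citet{Kom67}: for every bounded sequence in $L^1$
there are $X\in L^1$ and a subsequence such that the arithmetic means of
each further subsequence converge to $X$ almost surely.

\begin{theorem}\label{thm:exist}
There are $\wt Q\in\mathcal Q_0$ and $(\wt Y,\wt y)\in\mathcal Y$ with
$D(\wt Q,\wt Y,\wt y)=d$.
\end{theorem}

\begin{proof}
Choose $(Q_n,\lambda_n)$ with $d-1\leq D(Q_n,\lambda_n)\to d$. By
Assumption~\ref{ass} there are $\varepsilon>0$ and $M<\infty$ such that
$\rho((\varphi_0-1)H-X)\leq M$ whenever $\|X\|_1\leq\varepsilon$. Insert
(\ref{rep}) and take the supremum over these $X$ to get
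\[
 G(\varphi_0,Q_n)+\varepsilon\|Z_{Q_n}\|_\infty\leq M .
\]
Since $G(\varphi_0,Q_n)\geq d-1$ by (\ref{chain}), the densities
$Z_{Q_n}$ have a common bound $C$. Then
$d-1\leq C\,E[H]-\Vo|\lambda_n|$, so the numbers
$|\lambda_n|=\|Z_{\lambda_n}\|_1$ are bounded too.

Pass to a subsequence along which $|\lambda_n|$ converges. Apply the
theorem of Koml\'os to $Z_{Q_n}$ and then to $Z_{\lambda_n}$, and replace
the remaining pairs by their arithmetic means. As $D(Q,\lambda)$ is
concave, we still have $D(Q_n,\lambda_n)\to d$. Now
$Z_{Q_n}\to\wt Z$ and $Z_{\lambda_n}\to\wt Y$ almost surely, and
$|\lambda_n|\to\wt y$, so $(\wt Y,\wt y)\in\mathcal Y$.

Because $Z_{Q_n}\leq C$, dominated convergence shows that $\wt Z$ is the
density of some $\wt Q\in\mathcal Q$, and that
\[
 E[HZ_{Q_n}\wedge HZ_{\lambda_n}]\to E[H\wt Z\wedge H\wt Y],\qquad
 E^{Q_n}[X]\to E^{\wt Q}[X]\quad(X\in L^1).
\]
The second limit gives $\alpha(\wt Q)\leq\liminf_n\alpha(Q_n)$. Hence
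$D(\wt Q,\wt Y,\wt y)\geq d$, and in particular $\wt Q\in\mathcal Q_0$.
The reverse inequality follows from (\ref{chain}) and $p=d$.
\end{proof}

\subsection{The Saddle Point}\label{sec:saddle}

We can now state the main theorem. Case (a) is Theorem~4.9 of
\citet{Rud07}. Case (b) is the version that is available in every market.

\begin{theorem}\label{thm:main}
Suppose that either
\begin{itemize}
\item[(a)] $(\wt Q,\wt\lambda)$ is an optimal pair in (\ref{dual}),
 $\wt Y=\int_{\Ps}Z_{P^*}\,d\wt\lambda$ and $\wt y=\wt\lambda(\Ps)$; or
\item[(b)] $(\wt Q,\wt Y,\wt y)$ is as in Theorem~\ref{thm:exist}.
\end{itemize}
Problem (\ref{stat}) has a solution, and every solution $\wt\varphi$ has
the following properties.
\begin{itemize}
\item It has the $0$-$1$-structure
\begin{equation}\label{01}
 \wt\varphi=
 \begin{cases}
  1&\text{on }\{HZ_{\wt Q}>H\wt Y\},\\
  0&\text{on }\{HZ_{\wt Q}<H\wt Y\},
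 \end{cases}
\end{equation}
and
\begin{equation}\label{slack}
 E[\wt\varphi H\wt Y]=\Vo\,\wt y .
\end{equation}
In case (a), condition (\ref{slack}) is equivalent to
\begin{equation}\label{slack2}
 E^{P^*}[\wt\varphi H]=\Vo\qquad\text{for $\wt\lambda$-almost all }P^* .
\end{equation}
\item The pair $(\wt\varphi,\wt Q)$ is a saddle point of $G$:
\[
 G(\wt\varphi,Q)\leq G(\wt\varphi,\wt Q)=p\leq G(\varphi,\wt Q)
 \qquad(\varphi\in R_0,\ Q\in\mathcal Q).
\]
\item A superhedging strategy $(\Vo,\wt\xi)$ for $\wt\varphi H$ solves the
 dynamic problem (\ref{dyn}).
\end{itemize}
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:strong} a solution exists, and any solution satisfies
$\rho((\wt\varphi-1)H)=p=d=D(\wt Q,\wt Y,\wt y)$. So all three
inequalities in (\ref{chain}) are equalities at
$(\wt\varphi,\wt Q,\wt Y,\wt y)$. The first gives (\ref{01}) by
Lemma~\ref{lem:weak}, the second is (\ref{slack}), and the third is
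$G(\wt\varphi,\wt Q)=p$.

In case (a), by (\ref{mix}), condition (\ref{slack}) says that the
nonnegative function $P^*\mapsto\Vo-E^{P^*}[\wt\varphi H]$ has
$\wt\lambda$-integral zero. This is (\ref{slack2}). Next,
$G(\wt\varphi,Q)\leq p$ by (\ref{obj}), and $p\leq G(\varphi,\wt Q)$ by
(\ref{chain}). The last assertion is Theorem~\ref{thm:dyn}.
\end{proof}

\begin{remark}
The chain (\ref{chain}) also gives the converse. A test
$\wt\varphi\in R_0$ is optimal if it satisfies (\ref{01}), (\ref{slack})
and $\rho((\wt\varphi-1)H)=G(\wt\varphi,\wt Q)$. The last condition is
automatic for $\rho(X)=E^Q[-X]$, which is the inner problem of
\citet{Rud07}. In general it cannot be omitted. Take a complete market
with two equally likely states and $\Ps=\{P\}$, and let $H=1$, $\Vo=1/2$
and $\rho(X)=\max(-X)$. Then $p=1/2$ and $(P,\delta_P)$ is an optimal
pair. The test $(1,0)$ satisfies (\ref{01}) and (\ref{slack}), but has
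risk $1$.
\end{remark}

\begin{remark}
If $\Ps$ is a singleton, every element of $\mathcal Y$ comes from a
measure $\lambda$, so an optimal pair exists. In general, the almost sure
limits in case (b) can be replaced neither by limits in $L^1$ nor by
mixtures of absolutely continuous martingale measures.

To see this, let $P$ be Lebesgue measure on $(0,1)$. For $t<T$ let
$\mathcal F_t$ be generated by the null sets and let $S_t=1$. Put
$S_T(\omega)=4\omega$. The density $3(1-\omega)^2$ shows that
$\Ps\neq\emptyset$. Take $H=4$, $\Vo=1$ and $\rho(X)=-E[X]$, so that
$\wt Q=P$. A strategy as in (\ref{dyn}) has $V_T=V_0+\xi(S_T-1)$ with a
constant $\xi\leq V_0\leq1$, and hence $E[V_T]\leq2$. By (\ref{super}),
the test $\wt\varphi=S_T/4$ belongs to $R_0$ and is optimal. Since
$0<\wt\varphi<1$, condition (\ref{01}) forces $\wt Y=1$, and then
(\ref{slack}) forces $\wt y=2$. But a limit in $L^1$ would satisfy
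$E[\wt Y]=\wt y$, and a mixture of martingale measures would satisfy
$E[\wt Y(S_T-1)]=0$. Both equations fail here.
\end{remark}

\noindent
In summary, an optimal hedge is always obtained by superhedging a
knock-out version of the claim. The knock-out region is found by comparing
a worst-case density with an almost sure limit of mixtures of
sigma-martingale densities, and with a mixture itself whenever
(\ref{dual}) is attained.

\end{document}
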